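\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NG}{\mathrm{NG}}
\newcommand{\be}{\bar{\epsilon}}
\newcommand{\sm}{\sigma_\tau^{\bar{\epsilon}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}

\title{\bfseries Decentralized Best-Response-Based Learning in Zero-Sum Games:\\ Lower Bounds on Sample Complexity and Smoothing Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for the decentralized smoothed-best-response algorithms that \citet{chen2024} showed to find an $\epsilon$-Nash equilibrium of a zero-sum game with $\tilde{\cO}(\epsilon^{-8})$ samples. For matrix games, the algorithm needs $\Omega(\epsilon^{-4}/\log(1/\epsilon))$ samples, already on $2\times2$ games with bounded random payoffs. This holds for every temperature, every exploration rate, and all constant policy and $q$-function stepsizes $\beta\le\alpha$, even when these are tuned to $\epsilon$. The main step is a game in which the payoff estimate of a rarely played action lags and keeps the Nash gap of every iterate at $\Omega(\sqrt{\beta/\alpha})$. For stochastic games with $m$ actions, temperature $\tau$, and discount factor $\gamma$ near one, we show that the smoothing bias $\tau\log(m)/(1-\gamma)^2$ in the guarantee for value iteration with smoothed best response (VI-SBR) is tight up to an absolute constant. The example has six states, and its value iterates oscillate forever. For $m\ge9$, it also defeats the log-sum-exp, mellowmax, and hard-maximum value updates, each of which saves a factor of $1/(1-\gamma)$ for a single agent.
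\end{abstract}

\section{Introduction}

A simple way to learn in an unknown game is to keep a running average of each action's payoff and to move one's policy slowly toward a smoothed best response to these averages \citep{leslie2003}. The rule needs no information about the opponent. \citet{chen2024} gave a finite-sample analysis of this rule for zero-sum matrix games, and of its extension VI-SBR for zero-sum stochastic games. In both settings they obtained a sample complexity of $\tilde{\cO}(\epsilon^{-8})$, and they asked how far the dependence on $\epsilon$ and on the discount factor can be improved.

Information-theoretic arguments say little about this question, because the guarantees concern one final iterate and the parameters are tuned to $\epsilon$. In that format, two no-regret bandit learners who output their average policies solve a matrix game with $\tilde{\cO}(\epsilon^{-2})$ samples. A stronger lower bound has to come from the dynamics, and it has to survive the freedom to retune them. We prove two such bounds.

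\begin{itemize}
\item \textbf{Two-Player Zero-Sum Matrix Games.} No choice of temperature, exploration rate, and constant stepsizes $\beta\le\alpha$ brings the sample complexity below order $\epsilon^{-4}/\log(1/\epsilon)$ (Theorem~\ref{thm:samples}). Thus neither a sharper analysis nor a better tuning can reduce the exponent $8$ below $4$.

\item \textbf{Two-Player Zero-Sum Stochastic Games.} The worst-case limiting Nash gap of VI-SBR is of order $\tau\log(m)/(1-\gamma)^2$, jointly in $\tau$, $m$, and $\gamma$ (Theorem~\ref{thm:bias}). Every rest point of the algorithm has a gap that is smaller by a factor of order $1-\gamma$, so the loss comes from a failure to converge. For $m\ge9$, the bound persists when each player adds any continuous function of its own policy, of size at most $\tau\log m$, to its value update.

\item \textbf{Technical Contributions.} Near the critical tuning, the lag of a frequently updated estimate is much smaller than its noise, which makes its effect hard to isolate. We give one action an equilibrium probability of order $\sqrt{\beta/\alpha}$. This magnifies the lag until a pathwise argument applies. For stochastic games, we build an oscillator in which each player's choices depend only on its values at states where the opponent moves. The oscillator is therefore insensitive to how a player evaluates its own choices.
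\end{itemize}

\subsection{Related Literature}

\textbf{Zero-Sum Matrix Games.} Besides \citet{chen2024}, \citet{faizal2024} proved a bound of $\tilde{\cO}(\epsilon^{-8-\nu})$, for any $\nu>0$, for a variant with importance-weighted estimates. Mirror-descent methods attain the last-iterate rates $\tilde{\cO}(t^{-1/8})$ \citep{cai2023} and $\tilde{\cO}(t^{-1/4})$ \citep{fiegel2026}. The closest lower bound is the $t^{-1/4}$ bound in $L^2$ of \citet{fiegel2025} for uncoupled learners. It concerns accuracy along the whole sequence of iterates, and does not constrain one final iterate of a tuned algorithm. We know of no earlier bound beyond $\Omega(\epsilon^{-2})$ for the algorithm studied here.

Algorithm-specific lower bounds are known under full information, for fictitious play \citep{daskalakis2014} and for optimistic multiplicative weights \citep{cai2024}. The latter work also uses a $2\times2$ game whose equilibrium is near the boundary. That lag can sustain oscillations in a switching feedback loop is classical \citep{tsypkin1984}.

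\textbf{Zero-Sum Stochastic Games.} \citet{zhang2026} obtained a $\tilde{\cO}(t^{-1/4})$ last-iterate rate with a log-barrier method. The factor $(1-\gamma)^{-2}$ in approximate dynamic programming is known to be tight when an adversary chooses the errors \citep{bertsekas1996,scherrer2012}. In our example, the softmax itself produces the errors. The softmax average is not a nonexpansion \citep{littman1996}. \citet{asadi2017} gave a single-agent problem in which it has two fixed points, and proposed mellowmax as a remedy. \citet{pan2019} bounded the resulting error in the values by $\tau\log(m)/(1-\gamma)$. Including both players' entropies restores contraction in zero-sum games \citep{cen2021}, but requires the opponent's policy. Our construction uses the sensitivity of logit choice to duplicated alternatives \citep{debreu1960} and potential-based reward shaping \citep{ng1999}.

\textbf{Organization.} Sections~\ref{sec:matrix} and~\ref{sec:stochastic} state the results for matrix games and stochastic games. Section~\ref{sec:proof} proves the instability theorem behind the sample complexity bound, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

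\section{Two-Player Zero-Sum Matrix Games}\label{sec:matrix}

Player $i\in\{1,2\}$ has a finite action set and a mean payoff matrix $R_i$, with $R_2=-R_1^\top$. Realized payoffs lie in $[-1,1]$ and sum to zero. They may be random, with a law that depends only on the current action pair. Random payoffs are standard under bandit feedback, and are also allowed in \citet[Appendix D.6]{chen2024}.

\begin{definition}
The Nash gap of a joint policy $\pi=(\pi^1,\pi^2)$ is $\NG(\pi)=\sum_{i=1,2}\max_{\mu}(\mu-\pi^i)^\top R_i\pi^{-i}$, where $\mu$ ranges over the mixed actions of player $i$.
\end{definition}

\subsection{Algorithm}

For $\tau>0$ and $\be\in[0,1]$, let $[\sigma_\tau(q)](a)\propto e^{q(a)/\tau}$ and $\sm(q)=\be\,\mathrm{Unif}+(1-\be)\sigma_\tau(q)$. Each player starts from $q_0^i=0$ and a uniform $\pi_0^i$. In round $k$, it updates its policy, plays $A_k^i\sim\pi_{k+1}^i$, receives the payoff $r_k^i$, and updates its $q$-function:
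\begin{equation}\label{eq:alg}
\begin{aligned}
\pi_{k+1}^i&=\pi_k^i+\beta\,(\sm(q_k^i)-\pi_k^i),\\
q_{k+1}^i(a)&=q_k^i(a)+\alpha\,\one\{A_k^i=a\}\,(r_k^i-q_k^i(a)).
\end{aligned}
\end{equation}
This is Algorithm 2 of \citet{chen2024}, and $\be=0$ gives their Algorithm 1. As in their $\tilde{\cO}(\epsilon^{-8})$ results, the stepsizes are constant and the policy is the slower iterate. We allow all $0<\beta\le\alpha\le1$ and write $\rho=\beta/\alpha$.

For a fixed number of actions, $\be=\tau$, and $\rho$ at most a small multiple of $\tau$, their Section 2.3 shows that
\[
\E[\NG(\pi_K)]=\cO\Big(K(1-\beta)^K+\frac{\alpha}{\tau}+\frac{\sqrt{\alpha}}{\tau^{3/2}}+\frac{\rho}{\tau^2}+\tau\Big).
\]
Taking $\tau\asymp\epsilon$, $\alpha\asymp\epsilon^5$, and $\rho\asymp\epsilon^3$ gives the exponent $8$.

\subsection{Finite-Sample Lower Bounds}

For $p\in(0,1)$, let $G_p$ be the game with deterministic payoffs
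\[
R_1(a,b)=(a-p)\,b,\qquad a\in\{0,1\},\quad b\in\{-1,+1\}.
\]
In its unique equilibrium, player 1 plays action $1$ with probability $p$ and player 2 mixes evenly. Our first result, proved in Section~\ref{sec:proof}, shows that the stepsize ratio puts a floor under the Nash gap.

\begin{theorem}\label{thm:cycle}
There are absolute constants $c_1,c_2\in(0,1)$ with the following property. Let $0<\beta\le\alpha\le1$ and $p=c_1\sqrt{\rho}$, and suppose that $\max\{\be,\tau\log(2/\rho)\}\le c_2\sqrt{\rho}$. If both players follow \eqref{eq:alg} in $G_p$, then for every $K$,
\[
\PP\Big(\min_{0\le k\le K}\NG(\pi_k)\ge \frac{c_1}{5}\sqrt{\rho}\Big)\ge1-8(K+1)e^{-c_2\rho/\alpha}.
\]
\end{theorem}

The bound covers all iterates at once, so it also applies to the best iterate and to any stopping rule bounded by $K$. Combining it with three single-agent examples gives the main result for matrix games, proved in Appendix~\ref{app:samples}.

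\begin{theorem}\label{thm:samples}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $K\ge1$, $\tau>0$, $\be\in[0,1]$, and $0<\beta\le\alpha\le1$ be arbitrary. If \eqref{eq:alg} achieves $\E[\NG(\pi_K)]\le\epsilon$ in every $2\times2$ zero-sum game, then
\[
K\ge\frac{c}{\epsilon^{4}\log(1/\epsilon)}.
\]
\end{theorem}

The exponent has two sources. Noise in the $q$-function acts like an extra temperature of size $\sqrt\alpha$, which forces $\alpha=\cO(\epsilon^2)$. Theorem~\ref{thm:cycle} then forces $\rho=\tilde{\cO}(\epsilon^2)$. The policy needs at least order $1/\beta=1/(\alpha\rho)$ rounds to leave its initial value.

\begin{remark}
Random payoffs are used only to rule out large stepsizes. For tunings with $\alpha=\cO(\epsilon^2)$, which include that of \citet{chen2024}, the proof needs only games with deterministic payoffs.
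\end{remark}

\section{Two-Player Zero-Sum Stochastic Games}\label{sec:stochastic}

Consider a finite state space, $m$ actions per player, a transition kernel $P$, zero-sum rewards in $[-1,1]$, and a discount factor $\gamma\in(0,1)$. Let $U^i(\pi^i,\pi^{-i})$ be the expected discounted return of player $i$ from a uniformly drawn initial state.

\begin{definition}
The Nash gap of a stationary joint policy $\pi$ is
\[
\NG(\pi)=\sum_{i=1,2}\Big(\max_{\hat\pi^i}U^i(\hat\pi^i,\pi^{-i})-U^i(\pi^i,\pi^{-i})\Big).
\]
\end{definition}

\subsection{Value Iteration with Smoothed Best Response}

In VI-SBR \citep[Algorithms 3 and 4]{chen2024}, player $i$ also keeps a value function, starting from $v_0^i=0$. Outer iteration $t$ consists of $K$ rounds along one trajectory $\{S_k\}$, with stepsizes $\alpha_k,\beta_k\in(0,1]$:
\begin{align*}
\pi_{t,k+1}^i(s)&=\pi_{t,k}^i(s)+\beta_k\big(\sm(q_{t,k}^i(s))-\pi_{t,k}^i(s)\big)\quad\text{for all }s,\\
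q_{t,k+1}^i(s,a)&=q_{t,k}^i(s,a)+\alpha_k\one\{(S_k,A_k^i)=(s,a)\}\big(r_k^i+\gamma v_t^i(S_{k+1})-q_{t,k}^i(s,a)\big),
\end{align*}
where $A_k^i\sim\pi_{t,k+1}^i(S_k)$. The policies and $q$-functions are initialized as in Section~\ref{sec:matrix} and carry over between outer iterations. We consider the value update
\begin{equation}\label{eq:backup}
v_{t+1}^i(s)=\pi_{t,K}^i(s)^\top q_{t,K}^i(s)+\Phi(\pi_{t,K}^i(s)),
\end{equation}
where $\Phi$ is a continuous function on the simplex with $|\Phi|\le\tau\log m$.

VI-SBR is the case $\Phi=0$. Other choices give the usual single-agent remedies. Let $\nu$ be the Shannon entropy and suppose that $\pi=\sigma_\tau(q)$. Then $\Phi=\tau\nu$ turns \eqref{eq:backup} into the log-sum-exp of $q$, and $\Phi=\tau\nu-\tau\log m$ turns it into mellowmax. The choice $\Phi(\pi)=\tau\nu(\pi)+\tau\log\max_a\pi(a)$ gives $\max_aq(a)$. For a single agent, each of these three updates is a contraction whose limiting softmax policy loses at most $\tau\log(m)/(1-\gamma)$.

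\subsection{Lower Bounds}

For $\Phi=0$, $\be=0$, suitable harmonic stepsizes, and games that are ergodic under all policies, \citet[Section 3.2]{chen2024} prove a finite-sample bound that implies
\begin{equation}\label{eq:upper}
\limsup_{T\to\infty}\,\limsup_{K\to\infty}\,\E[\NG(\pi_{T,K})]\le C\,\frac{\tau\log m}{(1-\gamma)^2}
\end{equation}
for an absolute constant $C$. The next theorem, proved in Appendix~\ref{app:bias}, matches it.

\begin{theorem}\label{thm:bias}
There are absolute constants $c>0$ and $\gamma_0<1$ with the following property. Let $\gamma\in[\gamma_0,1)$, $m\ge2$, and $0<\tau\le(1-\gamma)/\log m$. There is a game with six states, deterministic rewards, and all transition probabilities at least $(1-\gamma)/6$, in which
\[
\lim_{K\to\infty}\E[\NG(\pi_{T,K})]\ge c\,\frac{\tau\log m}{(1-\gamma)^2}\qquad\text{for every }T\ge1.
\]
This holds for all $\be\in[0,2(1-\gamma)]$ and all stepsizes with $\alpha_k\to0$ and $\sum_k\alpha_k=\sum_k\beta_k=\infty$, in each of the following cases:
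\begin{enumerate}[(1)]
\item $\Phi=0$;
\item $m\ge9$ and $\Phi$ is any continuous function with $|\Phi|\le\tau\log m$.
\end{enumerate}
\end{theorem}

The theorem covers the whole range of $\tau$ in which \eqref{eq:upper} improves on the trivial order $1/(1-\gamma)$. It also covers the exploration rate $\be=\tau$ used by \citet{chen2024}.

\begin{remark}
Let $\Phi=0$ and $\be=0$. At a rest point of VI-SBR, each policy is the softmax of its own action values, so no action has an advantage above $\tau\log m$. Summing along a trajectory gives $\NG\le2\tau\log(m)/(1-\gamma)$. At $\tau=(1-\gamma)/\log m$, every rest point therefore has a gap of at most $2$. The outputs in Theorem~\ref{thm:bias} have a gap of order $1/(1-\gamma)$, the largest possible order.
\end{remark}

Theorem~\ref{thm:samples} also limits any guarantee for VI-SBR that is uniform over small discount factors.

\begin{corollary}
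Let $\epsilon\le\epsilon_0$. Suppose that one tuning of VI-SBR with constant stepsizes $\beta\le\alpha$ achieves $\E[\NG(\pi_{T,K})]\le\epsilon$ in all one-state $2\times2$ games, with possibly random rewards, for all $\gamma\in(0,1/2]$. Then it uses $\Omega(\epsilon^{-4}/\log(1/\epsilon))$ samples.
\end{corollary}

\begin{proof}
The expected gap is continuous in $\gamma\in[0,1/2]$. At $\gamma=0$, the inner loops together form a single run of \eqref{eq:alg}, so Theorem~\ref{thm:samples} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:cycle}: A Pathwise Analysis of One Cycle}\label{sec:proof}

We first describe the mechanism. While player 1 plays action $1$ with probability about $p$, its estimate for that action is about $1/(\alpha p)$ rounds old. In that many rounds, the policy of player 2 can move by about $\rho/p$. Player 1 then reacts late and overshoots by a similar amount. If $p$ is a small multiple of $\sqrt\rho$, the overshoot is much larger than $p$, and the cycle starts again.

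Throughout this section,
\[
\ell=\sqrt\rho\le1,\qquad p=\eta\ell,\qquad \zeta=\eta^3\ell,
\]
where $\eta$ is a sufficiently small absolute constant. The letter $c$ denotes positive absolute constants that do not depend on $\eta$.

\subsection{Removing the Sampling Noise}

Define noise-free $q$-functions, driven by the actual random policies, by $\bar q_0^i=0$ and
\[
\bar q_{k+1}^i(a)=\bar q_k^i(a)+\alpha\,\pi_{k+1}^i(a)\big([R_i\pi_{k+1}^{-i}](a)-\bar q_k^i(a)\big).
\]
They retain the lag of the true $q$-functions. The following comparison needs no lower bound on the action probabilities.

\begin{lemma}\label{le:noise}
For $z\in(0,1]$, each player $i$, and each action $a$,
\[
\PP\Big(\max_{k\le K}|q_k^i(a)-\bar q_k^i(a)|\ge z\Big)\le2(K+1)e^{-z^2/(16\alpha)}.
\]
\end{lemma}

\begin{proof}
Let $e_k=q_k^i(a)-\bar q_k^i(a)$ and $\mu_k=\pi_{k+1}^i(a)$. Both are determined by the history $\mathcal F_k$ before round $k$. We have $e_{k+1}=(1-\alpha\mu_k)e_k+\alpha M_k$, where $M_k$ is $\one\{A_k^i=a\}(r_k^i-q_k^i(a))$ minus its conditional mean. Thus $|M_k|\le4$ and $\E[M_k^2\mid\mathcal F_k]\le4\mu_k$.

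Let $\lambda=z/(8\alpha)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E[e^{\lambda e_{k+1}}\mid\mathcal F_k]\le\exp\big(\lambda[(1-\alpha\mu_k)e_k+\alpha\mu_kz/2]\big)\le e^{\lambda e_k}+e^{\lambda z/2}.
\]
Stopping at the first $k$ with $e_k\ge z$ gives $e^{\lambda z}\,\PP(\max_{k\le K}e_k\ge z)\le(K+1)e^{\lambda z/2}$. The same argument applies to $-e_k$.
\end{proof}

\subsection{The Reduced System}

In $G_p$, let $x_k=\pi_k^1(1)$ and $y_k=\pi_k^2(+1)-\pi_k^2(-1)$. Define $\hat x_k\in[0,1]$ and $\hat y_k\in[-1,1]$ in the same way from $\sm(q_k^1)$ and $\sm(q_k^2)$. Then
\begin{equation}\label{eq:gap}
\NG(\pi_k)=|x_k-p|+\max\{(1-p)y_k,\,-py_k\}.
\end{equation}
Write $\bar q_k^1(a)=(a-p)Y_k^a$ and $\bar q_k^2(\pm1)=\mp(X_k^\pm-p)$. Here $Y^0,Y^1\in[-1,1]$ are the two estimates of $y$ held by player 1, and $X^+,X^-\in[0,1]$ are the two estimates of $x$ held by player 2. The recursions are
\begin{equation}\label{eq:system}
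\begin{aligned}
x_k&=x_{k-1}+\beta(\hat x_{k-1}-x_{k-1}), & y_k&=y_{k-1}+\beta(\hat y_{k-1}-y_{k-1}),\\
Y_k^1&=Y_{k-1}^1+\alpha x_k(y_k-Y_{k-1}^1), & Y_k^0&=Y_{k-1}^0+\alpha(1-x_k)(y_k-Y_{k-1}^0),\\
X_k^\pm&=X_{k-1}^\pm+\alpha\tfrac{1\pm y_k}{2}(x_k-X_{k-1}^\pm).
\end{aligned}
\end{equation}
The noise-free advantages of action $1$ for player 1 and of action $+1$ for player 2 are
\[
u_k=(1-p)Y_k^1+pY_k^0,\qquad w_k=2p-X_k^+-X_k^-.
\]

In the next three lemmas, we assume that $\beta\le\zeta$ and that $(\hat x_k,\hat y_k)_{k\ge0}$ is any sequence with
\begin{equation}\label{eq:rules}
\begin{aligned}
u_k\ge\zeta&\ \Rightarrow\ \hat x_k\ge1-\zeta, &\qquad u_k\le-\zeta&\ \Rightarrow\ \hat x_k\le\zeta,\\
w_k\ge\zeta&\ \Rightarrow\ \hat y_k\ge1-\zeta, & w_k\le-\zeta&\ \Rightarrow\ \hat y_k\le-1+\zeta.
\end{aligned}
\end{equation}
Nothing is assumed about a player whose advantage lies in $(-\zeta,\zeta)$. We use two elementary facts.
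\begin{enumerate}
\item[(F1)] If $Y_k^1\ge2p$ then $u_k\ge\zeta$. If $Y_k^1\le-2p$ then $u_k\le-\zeta$.
\item[(F2)] Suppose that each $z_k$ lies between $z_{k-1}$ and $b_k$, that $(b_k)$ is nonincreasing, and that $z_j\ge b_j$. Then from index $j$ on, $z_k\ge b_k$ and $(z_k)$ is nonincreasing. The mirror statement holds for nondecreasing $(b_k)$.
\end{enumerate}
Fact (F2) follows by induction. Its betweenness hypothesis is preserved when both sequences are truncated at the same level.

Call $k$ a \emph{launch index} if $x_k\ge\ell/20$ and $y_k\ge0$. This places no condition on the estimates. We follow the system from one launch index to the next.

\subsection{The First Phase: Descent}

\begin{lemma}\label{le:descent}
Let $k_0$ be a launch index and $k_A=k_0+\lfloor20/\beta\rfloor$. Then $x_k\ge10p$ for $k_0\le k\le k_A$. At index $k_A$,
\[
y\le-0.9,\qquad X^\pm\ge10p,\qquad Y^1\le-3p,\qquad Y^0\le0.
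\]
\end{lemma}

\begin{proof}
In this proof, ``on $[t,t']$'' means for all $k$ with $t\le\beta(k-k_0)\le t'$. An action probability can shrink by at most the factor $1-\beta$ per round. Hence $x\ge c\ell\ge10p$ and $(1+y)/2\ge c$ on $[0,20]$.

Since $\alpha\ge\beta$, each update of $X^+$ puts weight at least $c\beta$ on a number that is at least $c\ell$. So $X^+\ge c\ell\ge10p$ on $[1,20]$, after decreasing $c$. There $w\le-\zeta$, and \eqref{eq:rules} gives $y\le-0.9$ on $[5,20]$. The same argument now gives $X^-\ge10p$ on $[6,20]$.

On $[5,20]$, the estimate $Y^1$ moves toward numbers that are at most $-0.9$. Once it is at most $2p$, or at most $-3p$, it remains so. While it exceeds $-3p$, it falls by at least $0.8\beta x_k$ per round.

If $Y^1>2p$ throughout $[5,15]$, then (F1) and \eqref{eq:rules} give $x\ge1/2$ on $[6,15]$. Then $Y^1$ falls by more than $2$, which is impossible. Hence $Y^1\le2p$ on $[15,20]$. If $Y^1>-3p$ throughout $[15,16]$, it falls there by at least $c\ell>5p$, which is also impossible. Hence $Y^1\le-3p$ on $[16,20]$.

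It follows that $\hat x\le\zeta$ on $[16,20]$, and so $x\le0.4$ on $[17,20]$. Therefore $Y_{k_A}^0\le-0.9+1.9e^{-1.7}<0$.
\end{proof}

\subsection{The Second Phase: Ascent}

Let $k_B$ be the first $k\ge k_A$ with $u_k>-\zeta$, and let $k_B=\infty$ if there is none. A tilde denotes truncation from below, $\tilde z=\max\{z,\zeta\}$. Put $\Xi_k=\tilde X_k^++\tilde X_k^-$, so that $w_k\ge2p-\Xi_k$.

\begin{lemma}\label{le:ascent}
We have $\NG(\pi_k)\ge p/5$ for $k_A\le k\le k_B$. If $k_B<\infty$, then:
\begin{enumerate}[(1)]
\item $\tilde x_{k_B}\le0.8p$, $\ \tilde X_{k_B}^\pm\ge\tilde x_{k_B}$, and $\Xi_{k_B}\le1.991p$;
\item $\hat y_k\ge1-\zeta$ from the first $k\ge k_A$ with $y_k\ge-1/4$ through $k_B$;
\item $y_{k_B}\ge\ell/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
All indices in this proof lie in $[k_A,k_B]$. By \eqref{eq:rules}, $x_{k+1}-\zeta\le(1-\beta)(x_k-\zeta)$ for $k<k_B$, so $\tilde x$ is nonincreasing. We also have $Y^1\le-3p$ until $y$ first exceeds $-3p$. By (F1), the index $k_B$ cannot come earlier than that.

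\emph{The Nash gap.} Let $k_1$ be the first index with $x\le p+\zeta$. Before $k_1$ we have $X^\pm>p+\zeta$, and thus $w\le-\zeta$. Hence $y\le-0.9$ through $k_1$. Moreover $X_{k_1}^\pm\ge x_{k_1}$. By (F2), from $k_1$ on both $\tilde X^\pm$ are nonincreasing and at least $\tilde x$. For $k\ge k_1$,
\[
1-y_k\ge1.9(1-\beta)^{k-k_1}\qquad\text{and}\qquad x_k\le\zeta+p(1-\beta)^{k-k_1}.
\]
Consequently,
\begin{equation}\label{eq:xsmall}
y_k\ge-1/2\quad\Longrightarrow\quad x_k\le\zeta+\tfrac{1.5}{1.9}\,p\le0.8p.
\end{equation}
By \eqref{eq:gap}, the gap is at least $p/5$ when $y_k\ge-1/2$, and at least $p/2$ otherwise.

\emph{Parts (1) and (2).} Suppose that $k_B<\infty$. Let $k_2$ and $k_3$ be the first indices with $y\ge-1/2$ and $y\ge-1/4$, respectively. Since $y$ increases across $-1/2$ at $k_2$, \eqref{eq:rules} implies $w_{k_2-1}>-\zeta$. Thus $\Xi_{k_2-1}\le2p+3\zeta$.

Because $y$ moves by at most $2\beta$ per round, at least $1/(10\beta)$ indices $k\in[k_2,k_3]$ have $|y_k|\le1/2$. At each of them, both $X^\pm$ are updated with weight at least $\alpha/4$. Convexity of the truncation and $\tilde X_{k-1}^\pm\ge\tilde x_k$ give $\tilde X_k^\pm\le(1-\alpha/4)\tilde X_{k-1}^\pm+(\alpha/4)\tilde x_k$. With \eqref{eq:xsmall}, this yields
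\[
\Xi_k-1.6p\le(1-\alpha/4)(\Xi_{k-1}-1.6p).
\]
At all other indices $\Xi$ does not increase. Since $\alpha\ge\beta$, for $k\ge k_3$ we obtain
\[
\Xi_k\le1.6p+e^{-1/40}(0.4p+3\zeta)\le1.991p.
\]
Hence $w_k\ge\zeta$ for these $k$, which proves (2). Part (1) follows as well, because $y_{k_B}\ge-1/4$.

\emph{Part (3).} Suppose that $y_{k_B}<\ell/2$. By (2), $y$ then increases by at least $0.4\beta$ per round from $k_3$ to $k_B$. The number of indices with $y_k>-3p$ is therefore at most $(\ell/2+3p)/(0.4\beta)+1\le1.3\ell/\beta$. The quantity $\max\{Y^1,-3p\}$ can increase only at these indices, each time by at most $\alpha\cdot0.8p\cdot(\ell/2+3p)\le\alpha p\ell/2$. Its total increase is at most $0.65p\,\ell^2\alpha/\beta=0.65p$. So $Y_{k_B}^1\le-2p$, and (F1) contradicts $u_{k_B}>-\zeta$.
\end{proof}

Part (3) is where the lag enters. By the time player 1 can react, $y$ has passed its equilibrium value by at least $\ell/2$, which is much larger than $p$.

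\subsection{The Third Phase: Overshoot}

\begin{lemma}\label{le:overshoot}
Suppose that $k_B<\infty$. Then $y_k\ge\ell/4$ from $k_B$ on, either forever or up to and including a later launch index.
\end{lemma}

\begin{proof}
Let $k_C$ be the first $k\ge k_B$ with $x_k\ge\tilde x_{k_B}+p/250$. For $k_B\le k<k_C$, Lemma~\ref{le:ascent}(1) gives $X_k^\pm\le\tilde X_{k_B}^\pm+p/250$. Hence $w_k\ge0.001p\ge\zeta$ and $\hat y_k\ge1-\zeta$. It follows that $y_k\ge\ell/2$ for $k_B\le k\le k_C$. If $k_C=\infty$ we are done, so assume that it is finite.

\emph{The two estimates of player 1.} Let $j$ be the first index after $k_A$ with $y_j>0$, so that $j\le k_B$. Since $Y_{k_A}^0\le0$, we have $Y_j^0\le y_j$. From $j$ to $k_C$, the sequence $\min\{y,1-\zeta\}$ is nondecreasing. Applying (F2) to $\min\{Y^0,1-\zeta\}$ gives
\begin{equation}\label{eq:Y0}
Y_{k_B}^0-\zeta\le Y_{k_C}^0\le y_{k_C}+\zeta.
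\end{equation}
Moreover, at any index with $y_k\ge\ell/4$,
\begin{equation}\label{eq:Y1}
Y_{k-1}^1\ge2p\ \Rightarrow\ Y_k^1\ge2p,\qquad Y_{k-1}^1<2p\ \Rightarrow\ Y_k^1-Y_{k-1}^1\ge\alpha x_k\ell/5.
\end{equation}

\emph{We have $u_{k_C}\ge\zeta$.} If $Y_{k_C}^1\ge2p$, this is (F1). Otherwise the second case of \eqref{eq:Y1} applies throughout $(k_B,k_C]$. Since $x$ rises by at most $\beta$ per round, at least $p/(500\beta)$ of these indices have $x_k\ge p/500$. Using \eqref{eq:Y0} and $\alpha p^2/\beta=\eta^2$,
\[
u_{k_C}\ge-\zeta-p\zeta+(1-p)\frac{\alpha\ell}{5}\cdot\frac{p^2}{500^2\beta}\ge-2\zeta+c\eta^2\ell\ge\zeta.
\]

\emph{This persists for $J=\lfloor\ell/(8\beta)\rfloor$ rounds.} Let $1\le n\le J$ and $k=k_C+n$. Then $y_k\ge\ell/2-2\beta n\ge\ell/4$. Assume inductively that $u\ge\zeta$ at indices $k_C,\dots,k-1$. In this range $x\le p+\ell/8\le1/4$, so $x$ rises by at least $\beta/2$ per round. Thus $x_k\ge p/250+\beta n/2$.

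If $Y_k^1\ge2p$, then $u_k\ge\zeta$ by (F1). Otherwise, note that $Y_{k-1}^0$ is an average of $Y_{k_C}^0$ and $y_{k_C+1},\dots,y_{k-1}$. By \eqref{eq:Y0}, it is at most $y_k+\zeta+2\beta n$. Together with \eqref{eq:Y1}, this gives
\[
u_k-u_{k-1}\ge\alpha\Big[(1-p)\frac{\ell}{5}\Big(\frac{p}{250}+\frac{\beta n}{2}\Big)-p(\zeta+2\beta n)\Big]\ge0.
\]
This completes the induction. At index $k_C+J$ we have $x\ge\beta J/2\ge\ell/20$ and $y\ge\ell/4$, so it is a launch index.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Take $c_1=\eta$. Choose $c_2\le\eta^6/256$ so small that the hypothesis of the theorem implies $\be\le\zeta/2$ and $e^{-\zeta/(2\tau)}\le\zeta/4$. This is possible because $\log(4/\zeta)$ is at most a constant multiple of $\log(2/\rho)$. If $\beta>\zeta$, then $c_2\rho/\alpha\le1$ and the claim is vacuous. So assume $\beta\le\zeta$.

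Apply Lemma~\ref{le:noise} with $z=\zeta/4$ to all four entries. With probability at least $1-8(K+1)e^{-c_2\rho/\alpha}$, the players' actual $q$-differences are within $\zeta/2$ of $u_k$ and $w_k$ for all $k\le K$. On this event, whenever a noise-free advantage has absolute value at least $\zeta$, the map $\sm$ gives the disfavored action probability at most $\be/2+e^{-\zeta/(2\tau)}\le\zeta/2$. Hence \eqref{eq:rules} holds for $k\le K$. Extend the sequence beyond $K$ in any way that obeys \eqref{eq:system} and \eqref{eq:rules}.

Index $0$ is a launch index, since $x_0=1/2$ and $y_0=0$. By \eqref{eq:gap} and Lemmas~\ref{le:descent}--\ref{le:overshoot}, the gap stays at least $p/5$ from any launch index, either forever or until a strictly later launch index. Induction finishes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We proved two limits on best-response-based learning. With constant stepsizes $\beta\le\alpha$, the exponent of its sample complexity is at least $4$. The smoothing bias of VI-SBR is of order $\tau\log(m)/(1-\gamma)^2$ in the worst case, and the usual single-agent changes to the value update do not reduce it.

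The second result matches the known upper bound. For the first, we have not proved a matching upper bound, and the proof does not cover time-varying stepsizes or importance-weighted estimates. The second result concerns long inner loops and the undamped update \eqref{eq:backup}. Its example has period two, so the bias of damped value updates is a natural next question.

\begin{thebibliography}{99}

\bibitem[Asadi and Littman(2017)]{asadi2017}
Asadi, K. and Littman, M.~L. (2017). An alternative softmax operator for reinforcement learning. In \emph{International Conference on Machine Learning}.

\bibitem[Bertsekas and Tsitsiklis(1996)]{bertsekas1996}
Bertsekas, D.~P. and Tsitsiklis, J.~N. (1996). \emph{Neuro-Dynamic Programming}. Athena Scientific.

\bibitem[Cai et~al.(2024)]{cai2024}
Cai, Y., Farina, G., Grand-Cl\'ement, J., Kroer, C., Lee, C.-W., Luo, H., and Zheng, W. (2024). Fast last-iterate convergence of learning in games requires forgetful algorithms. In \emph{Advances in Neural Information Processing Systems}.

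\bibitem[Cai et~al.(2023)]{cai2023}
Cai, Y., Luo, H., Wei, C.-Y., and Zheng, W. (2023). Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Cen et~al.(2021)]{cen2021}
Cen, S., Wei, Y., and Chi, Y. (2021). Fast policy extragradient methods for competitive games with entropy regularization. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Chen et~al.(2024)]{chen2024}
Chen, Z., Zhang, K., Mazumdar, E., Ozdaglar, A., and Wierman, A. (2024). Decentralized best-response-based learning in two-player zero-sum stochastic games: A finite-sample analysis. arXiv:2409.01447.

\bibitem[Daskalakis and Pan(2014)]{daskalakis2014}
Daskalakis, C. and Pan, Q. (2014). A counter-example to Karlin's strong conjecture for fictitious play. In \emph{IEEE Symposium on Foundations of Computer Science}.

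\bibitem[Debreu(1960)]{debreu1960}
Debreu, G. (1960). Review of \emph{Individual Choice Behavior} by R.~D. Luce. \emph{American Economic Review}, 50:186--188.

\bibitem[Faizal et~al.(2024)]{faizal2024}
Faizal, F.~Z., Ozdaglar, A., and Wainwright, M.~J. (2024). Finite-sample guarantees for learning dynamics in zero-sum polymatrix games. arXiv:2407.20128.

\bibitem[Fiegel et~al.(2025)]{fiegel2025}
Fiegel, C., M\'enard, P., Kozuno, T., Valko, M., and Perchet, V. (2025). The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. In \emph{International Conference on Machine Learning}.

\bibitem[Fiegel et~al.(2026)]{fiegel2026}
Fiegel, C., M\'enard, P., Kozuno, T., Valko, M., and Perchet, V. (2026). Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242.

\bibitem[Leslie and Collins(2003)]{leslie2003}
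Leslie, D.~S. and Collins, E.~J. (2003). Convergent multiple-timescales reinforcement learning algorithms in normal form games. \emph{Annals of Applied Probability}, 13(4):1231--1251.

\bibitem[Littman(1996)]{littman1996}
Littman, M.~L. (1996). \emph{Algorithms for Sequential Decision Making}. PhD thesis, Brown University.

\bibitem[Ng et~al.(1999)]{ng1999}
Ng, A.~Y., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{International Conference on Machine Learning}.

\bibitem[Pan et~al.(2019)]{pan2019}
Pan, L., Cai, Q., Meng, Q., Chen, W., Huang, L., and Liu, T.-Y. (2019). Reinforcement learning with dynamic Boltzmann softmax updates. arXiv:1903.05926.

\bibitem[Scherrer and Lesner(2012)]{scherrer2012}
Scherrer, B. and Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In \emph{Advances in Neural Information Processing Systems}.

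\bibitem[Tsypkin(1984)]{tsypkin1984}
Tsypkin, Ya.~Z. (1984). \emph{Relay Control Systems}. Cambridge University Press.

\bibitem[Zhang(2026)]{zhang2026}
Zhang, Y. (2026). Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968.

\end{thebibliography}

\begin{center}{\LARGE\bfseries Appendices}\end{center}
\appendix

\section{Proof of Theorem~\ref{thm:samples}}\label{app:samples}

\subsection{Three Single-Agent Examples}

Fix the parameters, and let $\mathcal E$ be the supremum of $\E[\NG(\pi_K)]$ over all $2\times2$ games.

\begin{lemma}\label{le:single}
The following bounds hold, where $c>0$ is an absolute constant.
\begin{enumerate}[(1)]
\item $\mathcal E\ge\max\{\be/2,\ (1-\beta)^K/2,\ \min(\tau,1)/4\}$.
\item $\mathcal E\ge\beta^4/128$.
\item If $\beta\le1/2$ and $\rho\log(16/\sqrt\alpha)\le1$, then $\mathcal E\ge c\sqrt\alpha$.
\end{enumerate}
\end{lemma}

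\begin{proof}
In each example, the action of player 2 is irrelevant. Action $0$ of player 1 pays $0$, and action $1$ has mean payoff $\Delta>0$. Write $x_k=\pi_k^1(1)$, $\hat x_k=[\sm(q_k^1)](1)$, and $q_k=q_k^1(1)$, and note that $q_k^1(0)=0$. Then $\NG(\pi_K)=\Delta(1-x_K)$ and
\begin{equation}\label{eq:unroll}
1-x_K=\frac{(1-\beta)^K}{2}+\sum_{k<K}\beta(1-\beta)^{K-1-k}(1-\hat x_k).
\end{equation}
Also, $\hat x_k\le1/2$ when $q_k\le0$, and $\hat x_k\ge1/2$ when $q_k>0$.

(1) Let action $1$ pay $\Delta$ deterministically. We always have $1-\hat x_k\ge\be/2$, so $\Delta=1$ gives the first two bounds. For $\Delta=\min(\tau,1)$ we have $q_k\le\tau$, and hence $1-\hat x_k\ge1/(1+e)\ge1/4$.

(2) Let action $1$ pay $-1$ with probability $\alpha/8$, and $\alpha/2$ otherwise. Then $\Delta\ge\alpha/4$ and $q_k\le\alpha/2$, so one payoff of $-1$ makes $q$ negative. If $q_k>0$, then $x_{k+1}\ge\beta/2$, and $q_{k+1}\le0$ with probability at least $\alpha\beta/16$. If $q_k\le0$, this probability is at least $\alpha/8$. As $q_0=0$, we get $\PP(q_{K-1}\le0)\ge\alpha\beta/16$ for every $K\ge1$. The last term of \eqref{eq:unroll} now gives $\mathcal E\ge\alpha^2\beta^2/128\ge\beta^4/128$.

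(3) Let action $1$ pay $\Delta\pm1/2$ with equal probabilities, where $\Delta=\sqrt\alpha/16$. Put $M=2\lceil1/\beta\rceil$, so that $(1-\beta)^M\ge1/64$. If $K<M$, the first term of \eqref{eq:unroll} suffices. Otherwise, consider the last $M$ rounds.

Draw in advance independent payoffs $g_0,g_1,\dots$ for the successive plays of action $1$ in these rounds. Set $Z_0=q_{K-M}$ and $Z_{n+1}=(1-\alpha)Z_n+\alpha g_n$. For $n\ge M/2$, the hypothesis gives $(1-\alpha)^n\le e^{-1/\rho}\le\Delta$. Hence $Z_n\le2\Delta+W_n$, where $W_n$ is a weighted sum of independent signs with
\[
\E W_n^2=\frac{\alpha\,(1-(1-\alpha)^{2n})}{4(2-\alpha)}\ge\frac{\alpha}{16}=(4\Delta)^2.
\]
Since $W_n$ is symmetric and $\E W_n^4\le3(\E W_n^2)^2$, the Paley--Zygmund inequality gives $\PP(Z_n\le0)\ge3/32$.

Among the last $M$ rounds, let $N_0$ count those in which action $0$ is played, and let $N_-$ count those with $q_k\le0$. The values of $q_k$ at the plays of action $1$ are $Z_0,\dots,Z_{M-N_0-1}$. Therefore $N_0+N_-\ge\#\{n<M:Z_n\le0\}$, and so $\E[N_0+N_-]\ge3M/64$.

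On the other hand, let $D=\E[1-x_K]$. In these rounds $1-x_{k+1}\le64(1-x_K)$, so $\E N_0\le64MD$. By \eqref{eq:unroll}, $\E N_-\le128D/\beta\le64MD$. Thus $D\ge3/8192$.
\end{proof}

\subsection{Combining the Constraints}

Suppose that $\mathcal E\le\epsilon$, and put $L=\log(1/\epsilon)$. We may assume that $K\le\epsilon^{-4}$. Below, $C$ denotes absolute constants and $\epsilon$ is sufficiently small.

By Lemma~\ref{le:single}(1) and (2), we have $\be\le2\epsilon$, $\tau\le4\epsilon$, $\beta\le C\epsilon^{1/4}\le1/2$, and $e^{-2\beta K}\le(1-\beta)^K\le2\epsilon$. Hence
\begin{equation}\label{eq:K}
K\ge\frac{L}{4\beta}.
\end{equation}
In particular $\alpha,\rho\ge\beta\ge\epsilon^4$, so $\log(2/\rho)\le5L$.

We claim that
\begin{equation}\label{eq:rho}
\rho\le C(\epsilon^2L^2+\alpha L).
\end{equation}
If this fails for a large enough $C$, then Theorem~\ref{thm:cycle} applies and its event has probability at least $1/2$. This gives $\mathcal E\ge c_1\sqrt\rho/10>\epsilon$, a contradiction.

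Multiplying \eqref{eq:rho} by $\rho\le1$ gives $\rho^2\le C(\epsilon^2L^2+\beta L)\le C\epsilon^{1/4}L$. Therefore $\rho\log(16/\sqrt\alpha)\le1$, and Lemma~\ref{le:single}(3) yields $\alpha\le C\epsilon^2$. Now \eqref{eq:rho} gives $\rho\le C\epsilon^2L^2$, so $\beta=\alpha\rho\le C\epsilon^4L^2$. Substituting into \eqref{eq:K} proves the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

\subsection{Analysis of the Inner Loop}

Our game is turn-based: at each state, rewards and transitions depend only on the action of one player, called the mover. For such games, define the \emph{exact iteration} as follows. At a state $s$ with mover $j$, let
\[
f_t^i(s,a)=R_i(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,\bar v_t^i(s'),
\]
where $a$ is the mover's action. Let $\bar\pi_t^j(s)=\sm(f_t^j(s,\cdot))$, let the other player's policy at $s$ be uniform, and set
\begin{equation}\label{eq:exact}
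\bar v_{t+1}^i(s)=\bar\pi_t^j(s)^\top f_t^i(s,\cdot)+\Phi(\bar\pi_t^i(s)),\qquad i=1,2.
\end{equation}

\begin{lemma}\label{le:inner}
Consider a turn-based game with positive transition probabilities, stepsizes as in Theorem~\ref{thm:bias}, and $\bar v_0=0$. For each fixed $T$, $(v_T,\pi_{T,K})\to(\bar v_T,\bar\pi_T)$ in probability as $K\to\infty$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on the game and on $\tau$. By induction, all $q$-functions and value functions are bounded by $(1+\tau\log m)/(1-\gamma)$. So all action probabilities are bounded below.

Condition on the start of an inner loop, and compute $f$ and $\bar\pi$ from the current values $v_t$. Fix a state $s$ with mover $j$, a player $i$, and an action $a$. Let $e_k$ be $q_{t,k}^i(s,a)$ minus its intended limit. This limit is $f^i(s,a)$ if $i=j$, and $\bar\pi^j(s)^\top f^i(s,\cdot)$ otherwise. The mean target of an update differs from the limit by some $b_k$. Here $b_k=0$ if $i=j$, and $|b_k|\le C\|\pi_{t,k+1}^j(s)-\bar\pi^j(s)\|$ otherwise.

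Since transition probabilities are positive and $|e_k-e_{k-1}|\le C\alpha_{k-1}$, we have $\E[\one\{S_k=s\}e_k^2]\ge c\,\E e_k^2-C\alpha_{k-1}$. Expanding the square in the update then gives, for $k\ge1$,
\[
\E e_{k+1}^2\le(1-c\alpha_k)\E e_k^2+C\alpha_k\big(\E b_k^2+\alpha_k+\alpha_{k-1}\big).
\]
Thus the mover's $q$-function converges in mean square. Its policy converges too, because $\sm$ is Lipschitz and $\sum_k\beta_k=\infty$. Then $\E b_k^2\to0$ for the other player, whose $q$-function and policy converge in turn. All bounds are uniform over the starting point of the inner loop. Since \eqref{eq:exact} is continuous, induction on $t$ finishes the proof.
\end{proof}

The Nash gap is bounded and continuous. It therefore suffices to bound $\NG(\bar\pi_T)$ from below.

\subsection{Construction of the Game}

Put $\delta=1-\gamma$ and $\Lambda=\tau\log m\le\delta$. From now on, constants in $\cO(\cdot)$ and $\asymp$ are absolute, and $\delta$ is below a small absolute constant.

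Let $\omega=0$ if $m\ge9$, and $\omega=1$ if $2\le m\le8$. Define $\Delta=\log(m-1)+2\omega\le4\log m$ and $g(z)=\tanh(z+\omega)$, and let
\[
\phi(z)=\frac{\Delta}{4}\big[g(z)-g(-z)\big]+\frac z2\big[g(z)+g(-z)\big].
\]
The function $\phi$ is odd. We claim that there is $z_0\asymp\log m$, with $z_0\le(\log m)/10$, such that
\begin{equation}\label{eq:gain}
\phi(z)\ge1.024\,z_0\qquad\text{for all }z\ge z_0.
\end{equation}
If $m\ge9$, then $\phi(z)=(\Delta/2)\tanh z$. The choice $z_0=\Delta/10$ works, because $5\tanh(\log(8)/10)>1.024$. If $m\le8$, then $\phi'(0)\ge\cosh^{-2}(1)+\tanh(1)>1.18$. For $z>0$, the first term of $\phi$ is positive and increasing, and the second is nonnegative. So $\phi$ increases on some interval $[0,r]$ and is bounded away from zero on $[r,\infty)$. Every small enough $z_0$ then satisfies \eqref{eq:gain}, and there are only seven such values of $m$.

Set $A=z_0/(100\gamma\delta)$, so that $\tau A\asymp\Lambda/\delta$ and $\tau A\le1/500$. Let $\chi_1=1$ and $\chi_a=-1$ for $2\le a\le m$. The states are the pairs $(j,\theta)$ with $j\in\{1,2,3\}$ and $\theta\in\{-1,+1\}$. From every state, with probability $\delta$ the next state is drawn uniformly. The remaining transitions and the rewards are as follows.
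\begin{itemize}
\item At $(j,\theta)$ with $j\in\{1,2\}$, player $j$ moves and receives $\tau\Delta\one\{a=1\}$. The next state is $(j,-\theta)$ with probability $1-101\delta$, and $(3-j,\theta\chi_a)$ with probability $100\delta$.
\item At $(3,\theta)$, player 1 moves. Action $1$ pays $0$ and leads to $(2,\theta)$ with probability $1-\delta$. Every other action pays $-\tau A$ and stays at $(3,\theta)$ with probability $1-\delta$.
\end{itemize}
The first four states will oscillate. The last two turn the oscillation into a Nash gap.

Let $\Psi(1,\theta)=\theta\tau A$, $\Psi(2,\theta)=-\theta\tau A$, and $\Psi(3,\theta)=0$. The game in the theorem is obtained by adding $\gamma\sum_{s'}P(s'\mid s,a)\Psi(s')-\Psi(s)$ to the reward of player 1 and subtracting it from that of player 2. Its rewards are bounded by $\tau\Delta+3\tau A\le1$.

This shaping changes each utility by a constant, so it preserves all Nash gaps. Adding $(\Psi,-\Psi)$ to the exact iterates of the shaped game gives exact iterates of the unshaped game, with the same policies. We therefore study the unshaped game started from $(\bar v_0^1,\bar v_0^2)=(\Psi,-\Psi)$, and we drop the bars.

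\subsection{Boundedness of the Iterates}

Consider the range of $v_t^i$ over the first four states. Rewards at these states are $\cO(\Lambda)$, as is $\Phi$. The uniform transition contributes the same amount at each of them, and all other transitions stay among them. So one iteration multiplies this range by at most $\gamma$ and adds $\cO(\Lambda)$. The range is thus $\cO(\Lambda/\delta)$ for all $t$ and both players.

At the last two states, the inequality $\sigma_\tau(f)^\top f\ge\max_af(a)-\Lambda$ gives
\begin{equation}\label{eq:lower3}
v_{t+1}^1(3,\theta)\ge(1-\be)f_t^1((3,\theta),1)+\be\min_af_t^1((3,\theta),a)-2\Lambda.
\end{equation}
All rewards of player 1 are at most $\tau\Delta$, and $\be\tau A=\cO(\Lambda)$. Hence $\|v_{t+1}^1\|_\infty\le\gamma\|v_t^1\|_\infty+\cO(\Lambda)$, and so $\|v_t^1\|_\infty=\cO(\Lambda/\delta)$ for all $t$.

\subsection{Analysis of the Outer Loop}

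For $j\in\{1,2\}$, we track the values of the player who does \emph{not} move at $(j,\pm1)$:
\[
D_j(t)=\frac{v_t^{3-j}(j,-1)-v_t^{3-j}(j,+1)}{2\tau}.
\]

\begin{lemma}\label{le:oscillate}
For all $t\ge0$ and $j\in\{1,2\}$, we have $(-1)^tD_j(t)\ge A$.
\end{lemma}

\begin{proof}
Initially $D_1(0)=D_2(0)=A$. Fix $t$ and $j$, and put $i=3-j$ and $z=-100\gamma\delta D_i(t)$. Up to a term that does not depend on $a$,
\[
f_t^j((j,\theta),a)=\tau\big(\Delta\one\{a=1\}+\theta z\chi_a\big).
\]
Under the softmax of this vector, $\chi_a$ has mean $g(\theta z)$.

Let $h=[v_t^i(i,+1)-v_t^i(i,-1)]/(2\tau)$. By the range bound above, $f_t^i((j,\theta),\cdot)$ has range $\cO(\Lambda)$. So exploration changes its average by $\cO(\delta\Lambda)$. Player $i$ has the uniform policy at both states $(j,\pm1)$. Hence, up to a term that does not depend on $\theta$,
\[
v_{t+1}^i(j,\theta)=-\frac{\tau\Delta}{2}g(\theta z)+\gamma(1-101\delta)\,v_t^i(j,-\theta)+100\gamma\delta\,\tau h\,\theta g(\theta z)+\cO(\delta\Lambda).
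\]
Subtracting the two values gives
\[
D_j(t+1)=-\gamma(1-101\delta)D_j(t)+\frac\Delta4\big[g(z)-g(-z)\big]-50\gamma\delta h\big[g(z)+g(-z)\big]+\cO(\delta\log m).
\]
If $m\ge9$, then $g$ is odd and the term containing $h$ vanishes, whatever $\Phi$ is. If $m\le8$, then $\Phi=0$, so $v_t^2=-v_t^1$ and $h=D_i(t)$. In both cases,
\[
D_j(t+1)=-\gamma(1-101\delta)D_j(t)-\phi\big(100\gamma\delta D_i(t)\big)+\cO(\delta\log m).
\]
Suppose that the claim holds at $t$. Since $\phi$ is odd and $100\gamma\delta A=z_0$, \eqref{eq:gain} yields
\begin{align*}
(-1)^{t+1}D_j(t+1)&\ge(1-102\delta)A+1.024z_0-\cO(\delta\log m)\\
&=A+(1.024-1.02/\gamma)z_0-\cO(\delta\log m)\ge A.\qedhere
\end{align*}
\end{proof}

\subsection{Bounding the Nash Gap}

Fix $T\ge1$. By Lemma~\ref{le:oscillate}, there is a sign $\theta$ with $v_{T-1}^1(2,\theta)-v_{T-1}^1(2,-\theta)\ge2\tau A$. Since $\|v_{T-1}^1\|_\infty=\cO(\Lambda/\delta)$, discounting and events of probability $\cO(\delta)$ change one value update by $\cO(\Lambda)$. Using also \eqref{eq:lower3}, we obtain
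\[
v_T^1(2,\theta)=v_{T-1}^1(2,-\theta)+\cO(\Lambda),\qquad v_T^1(3,\theta)\ge v_{T-1}^1(2,\theta)-\cO(\Lambda).
\]
At $(3,\theta)$, the value of $f_T^1$ for each staying action therefore exceeds its value for action $1$ by at least
\[
-\tau A+\gamma(1-\delta)\big(2\tau A-\cO(\Lambda)\big)\ge\tau A/2.
\]
So $\pi_T^1$ plays action $1$ there with probability at most $\be/m+e^{-A/2}\le2\delta$.

Starting from $(3,\theta)$, the expected discounted number of staying actions under $\pi_T$ is at least
\[
\sum_{k\ge0}\gamma^k(1-\delta)^k(1-2\delta)^{k+1}\ge\frac{1}{5\delta}.
\]
This state has initial probability $1/6$. Hence $U^1(\pi_T^1,\pi_T^2)\le-\tau A/(30\delta)+\tau\Delta/\delta$. By always choosing action $1$, player 1 would earn at least $-\tau\Delta/\delta$. The term of player 2 in the Nash gap is nonnegative, so
\[
\NG(\pi_T)\ge\frac{\tau A}{30\delta}-\frac{2\tau\Delta}{\delta}\ge c\,\frac{\Lambda}{\delta^2}=c\,\frac{\tau\log m}{(1-\gamma)^2}.
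\]
Together with Lemma~\ref{le:inner}, this proves Theorem~\ref{thm:bias}. \hfill$\square$

\end{document}
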